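\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\title{Polynomial Policies of Logarithmic Degree for Stationary Singular Control of Multidimensional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how complicated a nearly optimal policy must be in the long run average singular control of a $d$-dimensional Brownian motion. Suppose first that there is no drift, and that the running cost and the price of control are asymmetric norms of asymmetry at most $d$. Policies that are polynomials of degree $k$ in the noise then lose, in the worst case, the factor $d^{1/(2r)}$ up to a factor $O(\log d)$, where $r$ is the least even integer greater than $k$. Degree $O(\eps^{-1}\log(d/\eps))$ loses only $1+\eps$, whatever the covariance.

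The same method removes the exponential dependence on $d$ from the computation of a policy. Let the running cost be convex, coercive and of at most quadratic growth, and let the data be polynomially bounded in $d$. If the drift vanishes or the cost is homogeneous, a policy that is optimal up to a factor $1+\eps$ and an inverse polynomial additive error can be computed in $d^{O(\eps^{-1}\log d)}$ operations. Without drift, this extends with the additional factor $e/(e-1)$ to Lipschitz costs of linear growth that merely have convex sublevel sets, given projections onto these sets.
\end{abstract}

\noindent{\bf Keywords:} ergodic singular control, asymmetric costs, Wiener chaos, curse of dimensionality.\\

\noindent{\bf AMS Subject Classification:} 93E20, 60H07, 90C15, 52A23.

\section{Introduction}

Inventories, cash reserves and portfolios are often adjusted at a price proportional to the size of the adjustment. Minimizing the long run average cost of such a system is a stationary singular control problem. With one state variable it can be solved explicitly. Karatzas \cite{Kar} treated Brownian motion with a symmetric convex cost. Alvarez \cite{Al} showed, for linear diffusions, that the best pair of reflecting boundaries is determined by two equations, and that a unimodality condition can replace both symmetry and convexity. Applications, however, involve many stocks at once. The two boundaries then become an unknown hypersurface with an unknown field of reflection directions, and a grid on the state space has a size exponential in the dimension $d$.

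The purpose of this study is to find out how much of the one-dimensional solvability survives when $d$ is large and the costs are asymmetric or nonconvex. We do not look for the free boundary. We write the policy as a polynomial in the past increments of the noise, which turns a problem with convex costs into a convex minimization over coefficients, and we determine the degree that is needed. There are three results.

The first concerns driftless problems in which both costs are convex, positively homogeneous, and change by a factor of at most $d$ when the argument changes sign. Let $r$ be the least even integer greater than $k$. The worst ratio between the best cost at degree $k$ and the optimal cost lies between
$$
\tfrac1{60}\,d^{1/(2r)}\qquad\text{and}\qquad 210\log(7d^4)\,d^{1/(2r)} .
$$
Thus linear feedback can lose a factor of order $d^{1/4}$, while quadratic and cubic policies share the exponent $1/8$. The ratio falls to $1+\eps$ at degree $O(\eps^{-1}\log(d/\eps))$. None of the upper bounds depends on the covariance, or on how far apart the time scales of the coordinates are (Theorems \ref{upper} and \ref{lower}).

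The second is an algorithm for coercive convex costs of at most quadratic growth, with any constant drift. If the data are polynomially bounded in $d$, it takes $d^{O(\eps^{-1}\log d)}$ operations. Up to an inverse polynomial error, its policy does as well as the optimal policy would if the covariance were multiplied by $1+\eps$. This is a relative error $O(\eps)$ if the drift vanishes or the running cost is homogeneous (Theorem \ref{algorithm}).

The third replaces convexity by the multidimensional form of the unimodality used in \cite{Al}. Without drift, a Lipschitz cost of linear growth with convex sublevel sets has a convex majorant whose value is at most $e/(e-1)$ times as large, up to an arbitrarily small error, in every dimension (Theorem \ref{unimodal}).

Earlier work on the multidimensional problem has mostly concerned the dynamic programming equation and its regularity (cf. \cite{MRT,Hy,PST,CQ}). The formula of \cite{Al} for the cost of a reflection policy was extended to normal reflection of reversible diffusions in \cite{CHT}, where the optimization is restricted to that class. The numerical schemes of \cite{KM,KuMu} use grids. The simulation methods of \cite{AHS,AGHS} reach much higher dimensions, but we know of no bound on the work they need for a prescribed accuracy. Multilevel Picard methods \cite{HJK} are polynomial in $d$ for semilinear equations with a fixed horizon and fixed Lipschitz constants, whereas here neither the horizon nor the control rate is bounded. The general bounds for scenario trees are exponential in the number of stages \cite{SN}. To our knowledge, Theorem \ref{algorithm} is the first approximation scheme for this class of problems that is subexponential in $d$.

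Several of our tools come from elsewhere. Polynomial decision rules were proposed for stochastic programs in \cite{BK}, and truncated Hermite expansions are a standard device in learning theory \cite{KOS}. Applying multipliers to the Wiener chaos, and controlling the high degrees by John's theorem, is the idea of Pisier's logarithmic bound on the $K$-convexity constant \cite{Pi}. That bound needs a symmetric norm; see \cite{Ru} for the difficulties caused by asymmetry. Our use of hypercontractivity near $L^1$ goes back to \cite{KKL}, and Lemma \ref{gegen} is an inequality of the kind used for spherical designs \cite{DGS}.

Section 2 sets up the problem and proves the upper bounds and the algorithm. Section 3 gives an explicit example showing that the exponents are exact. Unimodal costs are treated in Section 4, and Section 5 concludes.

\section{The Control Problem and Its Polynomial Policies}

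Let $W$ be a standard Brownian motion in $\R^d$ on a filtered probability space satisfying the usual conditions. Fix $\mu\in\R^d$ and a nonzero $d\times d$ matrix $\sigma$. A control is an adapted right-continuous process $\xi$ of finite variation, and its state is
\begin{align}
X_t=\mu t+\sigma W_t-\xi_t .\label{state}
\end{align}
An {\em asymmetric norm} is a convex, positively homogeneous function $g$ with $g(x)>0$ for $x\ne0$. It has {\em asymmetry at most} $\alpha$ if $g(-x)\le\alpha g(x)$ for all $x$. The price of control is an asymmetric norm $h$. Let $H_T$ be the supremum of $h(\xi_0)+\sum_i h(\xi_{t_i}-\xi_{t_{i-1}})$ over the partitions of $[0,T]$, and put
\begin{align}
J(\xi)=\limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^Tc(X_t)\,dt+H_T\Big],\qquad \lambda^*=\lambda^*(\sigma)=\inf J(\xi).\label{problem}
\end{align}
The infimum is over all controls on all such spaces. For $d=1$ and $h(x)=q_dx^++q_ux^-$ this is the problem of \cite{Al} with constant coefficients. Unless we say otherwise, we assume:
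\begin{itemize}
\item[(A)] $c$ is convex, $c\ge c(0)=0$, $c(x)\to\infty$ as $|x|\to\infty$, and $c$ grows at most quadratically.
\end{itemize}
Then $c$ grows at least linearly. Resetting the state to $0$ at integer times shows that $\lambda^*<\infty$.

We first compare the problem with one in which action is taken only at multiples of $\delta\in(0,1]$. Below, $Z,Z_1,Z_2,\dots$ are independent copies of $\mu\delta+\sigma W_\delta$. We call $v$ {\em $h$-Lipschitz} if $v(x)-v(x')\le h(x-x')$ for all $x,x'$.

\begin{lemma}\label{verification}
Let $c\ge0$ be continuous and of at least linear growth, not necessarily convex, and let $J(\xi)<\infty$. There is a sequence $T_j\to\infty$, depending only on $\xi$, with the following property. If $v$ is $h$-Lipschitz, $\phi$ is Borel and bounded above, and $\E v(x+Z)-v(x)\ge\delta\phi(x)$ for all $x$, then
$$
\E H_{T_j+1}\ge\E\int_0^{T_j}\phi(X_t)\,dt-O(1)\qquad(j\to\infty).
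$$
\end{lemma}
\begin{proof}
The time averages of $\E|X_t|$ are bounded, so we can choose $T_j\to\infty$ with $\int_{T_j}^{T_j+1}\E|X_t|dt$ bounded. Since $v$ is $h$-Lipschitz,
$$
\E v(X_{t+\delta})+\E[H_{t+\delta}-H_t]\ge\E v\big(X_t+\mu\delta+\sigma(W_{t+\delta}-W_t)\big)\ge\E v(X_t)+\delta\,\E\phi(X_t).
$$
Integrate over $t\in[0,T_j]$. The terms in $v$ telescope to a bounded quantity, and those in $H$ give at most $\delta\,\E H_{T_j+1}$.
\end{proof}

\begin{lemma}\label{sampled}
There are a number $\lambda^\delta\ge0$, a convex $h$-Lipschitz function $v$ and a Borel map $y(\cdot)$ such that
\begin{align}
\delta\lambda^\delta+v(x)=\min_y\big\{h(x-y)+\delta c(y)+\E v(y+Z)\big\},\label{acoe}
\end{align}
the minimum is attained at $y(x)$, and $c(y(x))\le\lambda^\delta+h(-\mu)$. If $Y_0=0$, $Y_n=y(Y_{n-1}+Z_n)$ and $\Delta_n=Y_{n-1}+Z_n-Y_n$, then
\begin{align}
\sum_{n=1}^N\E\big[h(\Delta_n)+\delta c(Y_n)\big]\le N\delta\lambda^\delta+\E h(-Y_N).\label{chain}
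\end{align}
Moreover, $\lambda^\delta\le\lambda^*$ and $\lambda^\delta\to\lambda^*$ as $\delta\to0$.
\end{lemma}
\begin{proof}
We use the standard vanishing discount argument. Multiply the expectation on the right of \eqref{acoe} by $\gamma\in(0,1)$, and iterate the resulting operator from the function $0$. The iterates are convex, $h$-Lipschitz, increasing, and bounded by $h+\E h(Z)/(1-\gamma)$. As $c$ is coercive, their limit $v_\gamma$ is a fixed point.

Let $y$ be a minimizer for some $x$. The inequality $v_\gamma(x)\le h(x-y)+v_\gamma(y)$ gives $v_\gamma(y)\ge\delta c(y)+\gamma\E v_\gamma(y+Z)$. By Jensen's inequality, $\E v_\gamma(y+Z)\ge v_\gamma(y)-\delta h(-\mu)$. Hence
$$
\delta c(y)\le(1-\gamma)\big(v_\gamma(0)+h(y)\big)+\delta h(-\mu).
$$
For $\gamma$ near $1$ all minimizers therefore lie in one compact set. Along a sequence $\gamma\uparrow1$, the numbers $(1-\gamma)v_\gamma(0)$ converge to some $\delta\lambda^\delta$, and $v_\gamma-v_\gamma(0)$ converges locally uniformly to some $v$. This gives \eqref{acoe}, with a minimizer in the compact set $\{c\le\lambda^\delta+h(-\mu)\}$, which can be selected measurably.

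Summing \eqref{acoe} along the chain gives \eqref{chain}, because $\E v(Z)-\E v(y+Z)\le h(-y)$. Taking $y=x$ in \eqref{acoe} shows that Lemma \ref{verification} applies with $\phi=\lambda^\delta-c$, so $\lambda^\delta\le\lambda^*$. In particular the $Y_n$ are bounded uniformly in $\delta$. By \eqref{chain} and (A), the control that moves the state to $Y_n$ at time $n\delta$ costs at most $\lambda^\delta+o(1)$ as $\delta\to0$. This proves the last claim.
\end{proof}

We now introduce the policies of interest. Let $\Pi_j$ be the orthogonal projection onto the $j$th Wiener chaos of $W$. A random vector has {\em degree at most} $k$ if its coordinates lie in the sum of the chaoses of orders $0,\dots,k$. Equivalently, they are $L^2$ limits of polynomials of degree at most $k$ in the increments of $W$. A control has degree at most $k$ if every $\xi_t$ does. For $k\ge1$, let $\lambda_k$ be the infimum of $J$ over these controls. Every linear feedback has degree at most one.

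We need the following standard facts (cf. \cite{Ja}, Chapters 2--5). The projections $\Pi_j$ preserve measurability with respect to $(W_s)_{s\le t}$. For $|\rho|\le1$ and an independent copy $W'$ of $W$, Mehler's formula states that
\begin{align}
T_\rho F:=\sum_{j\ge0}\rho^j\Pi_jF=\E\big[F(\rho W+\sqrt{1-\rho^2}\,W')\,\big|\,W\big].\label{mehler}
\end{align}
Hence $\E g(T_\rho F)\le\E g(F)$ for convex $g$. Nelson's theorem states that $\|T_\rho F\|_q\le\|F\|_p$ if $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$.

The operator $T_\rho$ damps the $j$th chaos by $\rho^j$, while it damps the noise in \eqref{state} only by $\rho$. To exploit this we need a nearly optimal control whose rate is square integrable, with a bound that does not involve $\sigma$. We write $\Eb F=\limsup_T T^{-1}\int_0^T\E F_t\,dt$.

Suppose that $c$ and $h$ are asymmetric norms of asymmetry at most $\alpha$, and put $\beta=\alpha\sqrt d$. John's theorem, applied to the norms $\max(c(x),c(-x))$ and $\max(h(x),h(-x))$, gives Euclidean norms $|x|_c^2=x^\top A_cx$ and $|x|_h^2=x^\top A_hx$ with
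\begin{align}
c\le|\cdot|_c\le\beta c,\qquad h\le|\cdot|_h\le\beta h.\label{john}
\end{align}

\begin{lemma}\label{regular}
Let $\mu=0$, let $c$ and $h$ be as above, and let $\eta\in(0,1]$. There is a control $\xi_t=\int_0^tU_s\,ds$, adapted to $W$, such that
$$
\Eb[c(X)+h(U)]\le(1+\eta)\lambda^*,\qquad
\max\big(\Eb|X|_c^2,\ \Eb|U|_h^2\big)\le(7\beta^2\lambda^*/\eta)^2 .
$$
\end{lemma}
\begin{proof}
Write $\lambda=\lambda^*$ and $\theta=(\eta/(6\beta))^2$. The chain of Lemma \ref{sampled} satisfies $c(Y_n)\le\lambda$. We have $\lambda>0$, since otherwise $Y_n=0$, and \eqref{chain} would give $\E h(Z)=0$. Below, $o(1)$ refers to $\delta\to0$ with everything else fixed.

We first build a process $X^1$ that follows the chain but ignores the noise while it acts. Its $n$th cycle starts at $Y_{n-1}$. For a time $\delta$ it moves by $dX^1=\sigma dW$, and we call the increment $Z_n$. It then travels along the segment to $Y_n$, with $dX^1=-U^1dt$ and $h(U^1)=\lambda/\theta$. This takes the time $\theta h(\Delta_n)/\lambda$. By the strong Markov property the $Z_n$ are independent with the required law. Let $I$ be the indicator of the travelling periods, and let $U^1=0$ outside them. Then
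$$
dX^1=(1-I)\sigma\,dW-U^1dt .
$$

Let $\zeta_n$ be the maximum of $c(X^1-Y_{n-1})$ over the first part of the $n$th cycle. On that part $c(X^1)\le c(Y_{n-1})+\zeta_n$. By convexity, $c(X^1)\le\lambda+\zeta_n$ on the whole cycle. The law of $\zeta_n/\sqrt\delta$ is fixed and has all moments, and $h(\Delta_n)\le b(1+\zeta_n)$ with $b$ independent of $n$ and $\delta$. Splitting according to whether $\zeta_n\le\lambda$, and using \eqref{chain}, we find
\begin{align}
\limsup_{N\to\infty}\frac1{N\delta}\sum_{n=1}^N\E\big[h(\Delta_n)(\lambda+\zeta_n)^i\big]\le\lambda(2\lambda)^i+o(1),\qquad i=1,2.\label{moments}
\end{align}
The first $\lceil T/\delta\rceil$ cycles cover $[0,T]$. Therefore $\Eb I\le\theta$ and
\begin{align}
\Eb[c(X^1)+h(U^1)]\le(1+2\theta)\lambda+o(1),\quad
\Eb\,c(X^1)^2\le(1+4\theta)\lambda^2+o(1),\quad
\Eb\,h(U^1)^2\le\frac{\lambda^2}{\theta}.\label{first}
\end{align}

The ignored noise is handed to a linear feedback. Let $M$ be the positive definite solution of $MA_h^{-1}M=A_c$, so that $|u^\top Mx|\le|u|_h|x|_c$. Put $V(x)=x^\top Mx$. Then $\E V(Y_{n-1}+Z_n)=\E V(Y_{n-1})+\delta\tr(\sigma^\top M\sigma)$, while
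$$
V(Y_{n-1}+Z_n)-V(Y_n)=\Delta_n^\top M(Y_{n-1}+Z_n+Y_n)\le\beta^2h(\Delta_n)(2\lambda+\zeta_n).
$$
Average over $n$, use \eqref{chain} and \eqref{moments}, and let $\delta\to0$. This gives $\tr(\sigma^\top M\sigma)\le3\beta^2\lambda^2$. Now let
$$
dX^2=I\sigma\,dW-U^2dt,\qquad U^2=A_h^{-1}MX^2,\qquad X^2_0=0 .
$$
We have $|U^2|_h=|X^2|_c$, and the drift of $V(X^2)\ge0$ is $I\tr(\sigma^\top M\sigma)-2|X^2|_c^2$. Hence
\begin{align}
\Eb|U^2|_h^2=\Eb|X^2|_c^2\le\tfrac32\beta^2\lambda^2\theta\le(\eta\lambda/4)^2.\label{second}
\end{align}
The rate $U=U^1+U^2$ has the state $X=X^1+X^2$. For small $\delta$, the claims follow from \eqref{john}, \eqref{first}, \eqref{second} and the triangle inequality.
\end{proof}

The next lemma controls the discarded chaos. A direct use of \eqref{john} would cost a power of the asymmetry. Adding the mean reduces this to a logarithm.

\begin{lemma}\label{tail}
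Let $g$ be an asymmetric norm on $\R^d$ of asymmetry at most $\alpha$. Let $\Gamma\ge7$, $L=\log(\alpha\Gamma)$, $r\ge2$ and $\rho=d^{-1/(2r)}/(5L)$. If $Y$ is a square integrable $\R^d$-valued function of $W$, and $R=\sum_{j\ge r}a_j\Pi_jY$ with $|a_j|\le\rho^j$, then
$$
\E g(\E Y-R)\le3\omega,\qquad\text{where }\ \omega=\E g(Y)+\|g(Y)\|_2/\Gamma .
$$
\end{lemma}
\begin{proof}
The function $g$ is the supremum of the linear functionals $f\le g$. Fix one, and put $s_f=2\omega-f(\E Y)$. Then $\omega\le s_f\le(2+\alpha)\omega$, and
$$
\|f(Y)\|_1=2\E f(Y)^+-\E f(Y)\le s_f,\qquad\|f(Y)\|_2\le\alpha\Gamma\omega\le e^Ls_f .
$$
H\"older's inequality gives $\|f(Y)\|_{1+1/L}\le e^2s_f$. With $t=L^{-1/2}$, Nelson's theorem yields $\|T_tf(Y)\|_2\le e^2s_f$. Write $R=T_tR'$, where $R'=\sum_{j\ge r}a_jt^{-j}\Pi_jY$. Since $|a_j|t^{-2j}\le(\rho L)^r$ for $j\ge r$, orthogonality gives
$$
\|f(R')\|_2\le\tau s_f,\qquad\tau:=e^2(\rho L)^r\le\frac1{e\sqrt d}.
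$$

Let $|\cdot|_*$ be the Euclidean norm defined by the inverse of the covariance of $R'$, on the range of that covariance. Then $\E|R'|_*^2\le d$, and $|f(x)|\le\tau s_f|x|_*$ on the range. The variable $N=\tau|R|_*$ does not depend on $f$. Since $|R|_*\le T_t|R'|_*$, Nelson's theorem gives $\|N\|_{L+1}\le1/e$. Simultaneously for all $f$,
$$
f(\E Y-R)\le2\omega+(N-1)s_f\le2\omega+(2+\alpha)\,\omega\,N^{L+1}.
$$
Take the supremum over $f$ and then the expectation. The claim follows from $(2+\alpha)e^{-L-1}\le1$.
\end{proof}

We can now bound the loss at every degree.

\begin{theorem}\label{upper}
Let $\mu=0$, and let $c$ and $h$ be asymmetric norms on $\R^d$ of asymmetry at most $\alpha$. The following hold for every $\sigma$.
\begin{itemize}
\item[(i)] If $\eps\in(0,1]$ and $k\ge5\eps^{-1}\log(224\,\alpha^2d/\eps^2)$, then $\lambda_k\le(1+\eps)\lambda^*$.
\item[(ii)] If $k\ge1$ and $r$ is the least even integer greater than $k$, then
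$$
\lambda_k\le210\log(7\alpha^3d)\,d^{1/(2r)}\,\lambda^* .
$$
\end{itemize}
\end{theorem}
\begin{proof}
Take $(X,U)$ from Lemma \ref{regular}. Let $\mathcal M$ be a linear combination of $\Pi_0,\dots,\Pi_k$ in which $\Pi_1$ has a coefficient $a_1>0$. Applying it to \eqref{state} gives
$$
\mathcal MX_t=a_1\sigma W_t-\int_0^t\mathcal MU_s\,ds .
$$
Thus $\mathcal MU/a_1$ is the rate of a control of degree at most $k$, with the state $\mathcal MX/a_1$. By homogeneity,
\begin{align}
\lambda_k\le a_1^{-1}\,\Eb\big[c(\mathcal MX)+h(\mathcal MU)\big].\label{mult}
\end{align}

(i) Take $\eta=\eps/4$, $\rho=1/(1+\eta)$ and $\mathcal M=\sum_{j\le k}\rho^j\Pi_j$. The operator $T_\rho-\mathcal M$ has norm at most $\rho^k$ on $L^2$, and our condition on $k$ gives $\rho^k\le\eta^2/(14\beta^2)$. By \eqref{mehler}, \eqref{john} and \eqref{mult},
$$
\lambda_k\le(1+\eta)\big(1+\eta+14\beta^2\rho^k/\eta\big)\lambda^*\le(1+\eta)(1+2\eta)\lambda^*\le(1+\eps)\lambda^* .
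$$

(ii) Take $\eta=1$ and $\Gamma=7\beta^2$, and let $L$ and $\rho$ be as in Lemma \ref{tail}. If $k$ is odd, let $\nu$ be the point mass at $\rho$. If $k$ is even, let $\nu$ put the mass $1/(2^{k+1}+1)$ at $-\rho$ and the rest at $\rho/2$. In both cases the moments $a_j=\int s^j\,\nu(ds)$ satisfy
$$
a_1\ge\rho/3,\qquad|a_j|\le\rho^j,\qquad a_j=0\ \text{ for }k<j<r .
$$
Put $\mathcal M=\Pi_0+\sum_{j=0}^ka_j\Pi_j$. In the notation of Lemma \ref{tail},
$$
\mathcal MY=\int T_sY\,\nu(ds)+(\E Y-R),
$$
and so $\E g(\mathcal MY)\le4\E g(Y)+3\|g(Y)\|_2/\Gamma$. Apply this to $(c,X_t)$ and $(h,U_t)$, and average over time. By Lemma \ref{regular} and \eqref{mult}, $\lambda_k\le(3/\rho)(8+6)\lambda^*$, which is the claim.
\end{proof}

We turn to computation, and allow a drift and a general convex cost. We count real arithmetic operations, Gaussian samples, and evaluations of $c$, $h$ and their subgradients. The size of the data is measured by a known number $\kappa\ge\max(d,2)$ such that
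\begin{align}
|\mu|\le\kappa,\quad\tr(\sigma\sigma^\top)\le\kappa^2,\quad h(x)\le\kappa|x|,\quad c(x)\ge|x|/\kappa-\kappa,\quad|\partial c(x)|\le\kappa(1+|x|).\label{size}
\end{align}

\begin{theorem}\label{algorithm}
Assume {\rm(A)} and \eqref{size}, and let $\eps\in(0,1]$. There is a randomized algorithm that takes $\kappa^{O(\eps^{-1}\log\kappa)}$ operations and returns a control of degree $O(\eps^{-1}\log\kappa)$. The cost $J$ of this control, averaged over the randomness of the algorithm, is at most
$$
\lambda^*(\sqrt{1+\eps}\,\sigma)+1/\kappa .
$$
The implied constants are absolute. Moreover,
\begin{itemize}
\item[(i)] $\lambda^*(\sqrt{1+\eps}\,\sigma)\le(1+\eps)\lambda^*(\sigma)+\eps h(-\mu)$;
\item[(ii)] if $c(ax)\le a^2c(x)$ for all $a\ge1$ and all $x$, then $\lambda^*(\sqrt{1+\eps}\,\sigma)\le(1+\eps)^2\lambda^*(\sigma)$ for every drift.
\end{itemize}
\end{theorem}
\begin{proof}
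Fix $\delta\in(0,1]$ and an integer $N$. Let $G_n=(W_{n\delta}-W_{(n-1)\delta})/\sqrt\delta$ and $Z_n=\mu\delta+\sqrt\delta\,\sigma G_n$. A {\em plan} is a sequence of square integrable vectors $Y_n=Y_n(G_1,\dots,G_n)$ with $Y_0=Y_N=0$. It defines the control that moves the state to $Y_n$ at time $n\delta$ and starts afresh after every $N$ steps. Put
$$
F(Y)=\frac1{N\delta}\sum_{n=1}^N\E\big[h(Y_{n-1}+Z_n-Y_n)+\delta c(Y_n)\big].
$$
By \eqref{size}, $c(y+z)-c(y)\le\kappa|z|(1+|y|+|z|)$ and $|y|\le\kappa(c(y)+\kappa)$. The cost of this control therefore satisfies
\begin{align}
J\le F(Y)+\kappa^{O(1)}\sqrt\delta\,\big(1+F(Y)\big).\label{plan}
\end{align}

Let $\rho=(1+\eps)^{-1/2}$ and $\lambda'=\lambda^*(\sigma/\rho)$. Resetting at integer times gives $\lambda'\le\kappa^{O(1)}$. Apply Lemma \ref{sampled} with the volatility $\sigma/\rho$, and mark the corresponding objects by primes. Its chain is bounded by a number $R=\kappa^{O(1)}$ that does not depend on $\delta$. Replacing the $N$th term of the chain by $0$ gives a plan $Y'$, and \eqref{chain} yields
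$$
F'(Y')\le\lambda'+\frac{2\kappa R}{N\delta}.
$$
Now $T_\rho Z'_n=Z_n$. By \eqref{mehler}, the plan $T_\rho Y'$ therefore satisfies $F(T_\rho Y')\le F'(Y')$.

Truncating $T_\rho Y'_n$ at degree $k$ moves it by at most $\rho^kR$ in $L^2$ and leaves its norm at most $R$. This changes $F$ by at most $\kappa^{O(1)}\rho^k/\delta$. Choose $\delta=\kappa^{-O(1)}$ so that the error in \eqref{plan} is at most $1/(2\kappa)$ when $F(Y)\le\lambda'+1$. Then choose $N=\kappa^{O(1)}$, and finally $k=O(\eps^{-1}\log\kappa)$, so that
\begin{align}
\min\big\{F(Y):\ \deg Y_n\le k,\ \|Y_n\|_2\le R\ \text{ for all }n\big\}\le\lambda'+\frac1{4\kappa}.\label{program}
\end{align}

Expand each $Y_n$ in the orthonormal Hermite polynomials of $G_1,\dots,G_n$ of degree at most $k$. There are at most $(Nd+1)^k$ of them. In terms of the coefficients, \eqref{program} minimizes the expectation of a convex function over a product of Euclidean balls. A subgradient of that function, for one sample of $G_1,\dots,G_N$, takes $\kappa^{O(k)}$ operations. Nelson's theorem implies $\|P\|_4\le3^{k/2}\|P\|_2$ for polynomials $P$ of degree at most $k$. Together with \eqref{size}, this bounds the second moment of the subgradient by $S^2=\kappa^{O(k)}$.

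After $i$ steps, the averaged projected stochastic subgradient method has expected error at most $S/\sqrt i$ times the diameter of the feasible set \cite[Section 2.2]{NJLS}. Thus $\kappa^{O(k)}$ steps give a plan whose expected value of $F$ is at most $\lambda'+1/(2\kappa)$. The main claim follows from \eqref{plan}.

Finally, let $a=1+\eps$, and let $X$ be the state of a control $\xi$ for the data $(\mu,\sigma)$. Both $X_{at}$ and $aX_{t/a}$ are states for the data $(\mu,\sqrt a\,\sigma)$. Their controls are $\xi_{at}-\eps\mu t$ and $a\xi_{t/a}$. These give (i) and (ii), respectively.
\end{proof}

\begin{remark}
The additive error can be made smaller than any fixed negative power of $\kappa$ by replacing $\kappa$ with a power of itself. Part (ii) covers homogeneous piecewise linear holding costs. It also covers the quadratic costs of the multi-asset transaction cost problem in \cite{PST}.
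\end{remark}

\section{An Explicit Illustration: The Exponents Are Exact}

We now construct a problem in which a good policy must reproduce a spherical harmonic of degree $r$ of the noise. A policy of lower degree is orthogonal to all such harmonics.

\subsection{The costs}

Let $r\ge2$ be even and let $m\ge\max(r,4)$. The spherical harmonics of degree $r$ on $S^{m-1}$ form a space of dimension $D\le\binom{m+r-1}{r}$. Let $\Phi:S^{m-1}\to\R^D$ be an orthonormal basis of this space, for the uniform probability measure, divided by $\sqrt D$. The addition formula reads
$$
\Phi(n)\cdot\Phi(n')=P(n\cdot n'),
$$
where $P$ is the Gegenbauer polynomial of degree $r$ for $S^{m-1}$, normalized by $P(1)=1$.

\begin{lemma}\label{gegen}
Let $s=6\sqrt{r/m}$. There is $b>0$ such that $t-bP(t)\le s$ for all $t\in[-1,1]$.
\end{lemma}
\begin{proof}
The zeros of $P$ are the eigenvalues of its Jacobi matrix. This matrix has zero diagonal, and the squares of its off-diagonal entries are
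$$
\frac{j(j+m-3)}{(2j+m-2)(2j+m-4)}\le\frac jm,\qquad1\le j<r .
$$
Hence the zeros lie in $[-t_0,t_0]$, where $t_0=s/3$, and $P(t)=\gamma\prod_{i=1}^{r/2}(t^2-t_i^2)$ with $\gamma\ge1$. Take $b=t_0^{1-r}/\gamma$. Then $bP\ge-t_0$ everywhere, which proves the claim for $t\le2t_0$. For $t=ut_0$ with $u\ge2$ we have $bP(t)\ge t_0(u^2-1)^{r/2}\ge t$.
\end{proof}

Let $K\subset\R^m\times\R^D$ be the convex hull of the points $(n,\Phi(n))$. The coordinates of these points are linearly independent functions of $n$ with mean zero, so $0$ is an interior point of $K$. The orthogonal group of $\R^m$ acts linearly on $K$ and fixes no nonzero vector. The centroid of $K$ is therefore $0$, and the Minkowski--Radon inequality gives $-K\subset(m+D)K$.

Let $g$ be the gauge of $K$ and $g^\circ$ its support function. Both are asymmetric norms of asymmetry at most $m+D$. For every unit vector $n$, the definitions and Lemma \ref{gegen} give
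\begin{align}
g(n,\Phi(n))&\le1,& g^\circ(n,-b\Phi(n))&\le s,\label{cheap}\\
n\cdot y+\Phi(n)\cdot w&\le g^\circ(y,w),& n\cdot y-b\Phi(n)\cdot z&\le s\,g(y,z).\label{dear}
\end{align}

For $d\ge m+2D$, write a state as $x=(y,z,w,u)\in\R^m\times\R^D\times\R^D\times\R^{d-m-2D}$. Take $\mu=0$, $\sigma=I$ and, for a small $\eta>0$,
\begin{align}
c(x)=g(y,z)+\eta|w|+\eta|u|,\qquad h(x)=g^\circ(y,w)+\eta|z|+\eta|u|.\label{example}
\end{align}
Both functions have asymmetry at most $d$. The coordinate $z$ is cheap to move and can lower the running cost. The coordinate $w$ is cheap to hold and can lower the price of control.

\subsection{The two values}

\begin{lemma}\label{values}
For the costs \eqref{example} with $\eta$ small enough,
$$
\lambda^*\le2.1\sqrt{sm},\qquad\lambda_{r-1}\ge\frac{m-1}{\sqrt{sm}} .
$$
\end{lemma}
\begin{proof}
Put $\Psi(y)=|y|\Phi(y/|y|)$ and $\Psi(0)=0$. For a large integer $N$, consider the following periodic policy. Actions due at the same time are taken in the order listed.
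\begin{itemize}
\item At the multiples of $s$, subtract $(y,0,-b\Psi(y),0)$ from the state.
\item At the multiples of $s/N$, set $z=\Psi(y)$ and $u=0$.
\item At the multiples of $Ns$, set $w=0$.
\end{itemize}
At all times $\E|y|\le\sqrt{sm}$. By \eqref{cheap} the first action costs at most $s|y|$, which is at most $\sqrt{sm}$ per unit time on average. By \eqref{cheap} and the second action, $\E g(y,z)\le\sqrt{sm}+O(N^{-1/2})$. Just before the third action, $w$ is a sum of $N$ independent, identically distributed, centred, square integrable vectors. That action therefore costs $O(N^{-1/2})$ per unit time. All other costs are $\eta$ times a finite quantity that does not depend on $\eta$. Choosing first $N$ and then $\eta$ proves the bound on $\lambda^*$.

Now let $\xi$ have degree less than $r$, with $J(\xi)<\infty$. Superscripts will denote blocks of coordinates. Define an Ornstein--Uhlenbeck process in $\R^m$ by
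$$
dG_t=-s^{-1}G_t\,dt+\sqrt{2/s}\,dW^y_t,\qquad G_0=0 .
$$
For $t>0$ the vector $G_t$ is an isotropic Gaussian with $\E|G_t|^2\le m$. Put $n_t=G_t/|G_t|$. If a random variable $F$ has degree less than $r$, then $\E[F\,|\,G_t]$ is a polynomial of degree less than $r$ in $G_t$. On each sphere about the origin it is orthogonal to the harmonics of degree $r$. Hence
\begin{align}
\E\big[\psi(|G_t|)\,\Phi(n_t)\,F\big]=0\qquad\text{for every bounded Borel }\psi.\label{orth}
\end{align}

Let $p(x)=x/\sqrt{m+|x|^2}$ on $\R^m$. Then $|p|\le1$, and differentiation gives
$$
\operatorname{div}p\ge\frac{m-1}{\sqrt{m+|x|^2}},\qquad(\Delta-x\cdot\nabla)p=-\chi(|x|)\frac x{|x|},
$$
where
$$
\chi(a)=\frac{a}{(m+a^2)^{3/2}}\Big(2m+2-\frac{3a^2}{m+a^2}\Big).
$$
Since $a(m+a^2)^{-3/2}\le0.39/m$ and $m\ge4$, we have $0\le\chi\le1$. The product rule yields
\begin{align}
\E[p(G_T)\cdot y_T]=\E\int_0^T\Big(\sqrt{2/s}\,\operatorname{div}p(G_t)-s^{-1}\chi(|G_t|)\,n_t\cdot y_t\Big)dt-\E\int_0^Tp(G_t)\cdot d\xi^y_t.\label{product}
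\end{align}
The stochastic integrals have mean zero because $p$ and $\nabla p$ are bounded and $\E\sup_{t\le T}|y_t|<\infty$.

We estimate the three terms on the right. By Jensen's inequality,
$$
\sqrt{2/s}\ \E\operatorname{div}p(G_t)\ge\frac{m-1}{\sqrt{sm}} .
$$
The second inequality in \eqref{dear}, with \eqref{orth} applied to the coordinates of $z_t$, gives
$$
s^{-1}\E\big[\chi(|G_t|)\,n_t\cdot y_t\big]\le\E g(y_t,z_t)\le\E c(X_t).
$$
For $t'<t$, the first inequality in \eqref{dear}, with \eqref{orth} applied to $\xi^w_t-\xi^w_{t'}$, gives
$$
\E\big[p(G_t)\cdot(\xi^y_t-\xi^y_{t'})\big]\le\E h(\xi_t-\xi_{t'}).
$$
Passing to the limit in Riemann sums, by dominated convergence, we get $\E\int_0^Tp(G_t)\cdot d\xi_t^y\le\E H_T$. Thus \eqref{product} implies
$$
\E\Big[\int_0^Tc(X_t)\,dt+H_T\Big]\ge\frac{m-1}{\sqrt{sm}}\,T-\E|y_T| .
$$
Since $J(\xi)<\infty$, the last term is bounded along some sequence $T\to\infty$. This completes the proof.
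\end{proof}

\begin{theorem}\label{lower}
Let $d,k\ge1$, and let $r$ be the least even integer greater than $k$. There are asymmetric norms $c$ and $h$ on $\R^d$, of asymmetry at most $d$, such that for $\mu=0$ and $\sigma=I$,
$$
\lambda_k\ge\tfrac1{60}\,d^{1/(2r)}\,\lambda^* .
$$
\end{theorem}
\begin{proof}
Since $\lambda_k\ge\lambda^*$, we may assume $d^{1/(2r)}>60$. Let $m=\lfloor rd^{1/r}/10\rfloor$. Then $m\ge rd^{1/r}/11\ge\max(r,4)$, and $m+2D\le3(2em/r)^r\le d$. Lemma \ref{values} gives
$$
\frac{\lambda_k}{\lambda^*}\ge\frac{m-1}{2.1\,sm}\ge\frac1{17}\sqrt{\frac mr}\ge\frac{d^{1/(2r)}}{60}.\qedhere
$$
\end{proof}

Theorems \ref{upper} and \ref{lower} together determine the order of the degree that is required.

\begin{corollary}
Fix $Q>1$, and consider all driftless problems in $\R^d$ in which $c$ and $h$ are asymmetric norms of asymmetry at most $d$. The least $k$ such that $\lambda_k\le Q\lambda^*$ for all of them is of exact order $\log d$ as $d\to\infty$.
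\end{corollary}

\section{Unimodal Costs}

In this section $\mu=0$, and (A) is replaced by the following condition.
\begin{itemize}
\item[(U)] $c$ is $\kappa$-Lipschitz, $c\ge c(0)=0$, $c(x)\ge|x|/\kappa-\kappa$, and the sets $C_\ell=\{c\le\ell\}$ are convex for all $\ell\ge0$.
\end{itemize}
Jensen's inequality no longer applies to $c$. It does apply to
$$
c_\ell=\kappa\operatorname{dist}(\cdot,C_\ell),
$$
which satisfies (A) and $c\le\ell+c_\ell$. Let $\Lambda_\ell$ be the value of \eqref{problem} with the running cost $c_\ell$. It is nonincreasing in $\ell$, and measures the effort needed to stay near $C_\ell$.

\begin{theorem}\label{unimodal}
Assume $\mu=0$ and {\rm(U)}. If $\int_0^{\ell_0}d\ell/\Lambda_\ell\le1$, then $\lambda^*\ge\ell_0$. Consequently, the number $\bar\lambda=\inf_{\ell\ge0}(\ell+\Lambda_\ell)$ satisfies
$$
\Big(1-\frac1e\Big)\bar\lambda\le\lambda^*\le\bar\lambda .
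$$
\end{theorem}
\begin{proof}
The upper bound follows from $c\le\ell+c_\ell$. For the lower bound, let $J(\xi)<\infty$ and take $T_j$ from Lemma \ref{verification}. After passing to a subsequence, $\E H_{T_j+1}/T_j$ converges to some $E\ge0$. Put
$$
\pi_j(\ell)=\frac1{T_j}\int_0^{T_j}\mathbb P(X_t\in C_\ell)\,dt .
$$

Apply Lemma \ref{sampled} to $c_\ell$. By \eqref{acoe}, $\E v(x+Z)-v(x)\ge\delta\lambda^\delta$ on $C_\ell$. Since $v$ is convex and $\E Z=0$, the left side is nonnegative everywhere. Lemma \ref{verification} therefore applies with $\phi=\lambda^\delta\mathbf 1_{C_\ell}$. Letting $\delta\to0$ gives $\Lambda_\ell\limsup_j\pi_j(\ell)\le E$.

The mean running cost on $[0,T_j]$ equals $\int_0^\infty(1-\pi_j(\ell))\,d\ell$. By Fatou's lemma,
$$
J(\xi)\ge E+\int_0^{\ell_0}\Big(1-\frac E{\Lambda_\ell}\Big)d\ell\ge\ell_0 .
$$
Finally, $\Lambda_\ell\ge\bar\lambda-\ell$. If $\bar\lambda>0$, then $\int_0^{\ell_0}d\ell/(\bar\lambda-\ell)=1$ for $\ell_0=(1-1/e)\bar\lambda$, which completes the proof.
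\end{proof}

\begin{corollary}
Assume $\mu=0$, {\rm(U)} with $\kappa\ge\max(d,2)$, and the bounds on $\sigma$ and $h$ in \eqref{size}. Count a Euclidean projection onto a set $C_\ell$ as one operation. For $\eps\in(0,1]$, a randomized algorithm finds in $\kappa^{O(\eps^{-1}\log\kappa)}$ operations a control of expected cost at most
$$
(1+\eps)\frac e{e-1}\,\lambda^*+\frac1\kappa .
$$
\end{corollary}
\begin{proof}
We have $\bar\lambda\le\Lambda_0\le\kappa^{O(1)}$. Since $\Lambda_\ell$ is nonincreasing, a grid of mesh $1/(8\kappa)$ with $\kappa^{O(1)}$ points contains an $\ell$ with $\ell+\Lambda_\ell\le\bar\lambda+1/(4\kappa)$. On this grid the costs $c_\ell$ satisfy \eqref{size} with some $\kappa'=\kappa^{O(1)}$, which we take at least $4\kappa$.

Run Theorem \ref{algorithm} at every grid point. Estimate the cost of each returned control, for the running cost $\ell+c_\ell$, by simulating independent periods. Their second moments are $\kappa^{O(k)}$, where $k$ is the degree. So $\kappa^{O(k)}$ samples make the sum of all mean absolute errors at most $1/(8\kappa)$. The control with the least estimate then has expected cost at most $(1+\eps)\bar\lambda+1/\kappa$, and Theorem \ref{unimodal} applies.
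\end{proof}

\subsection{Example: the line}

Let $d=1$ and $h(x)=q_dx^++q_ux^-$. Reflection at both ends of an interval $C_\ell$ costs $\sigma^2(q_u+q_d)/(2|C_\ell|)$ per unit time. With this quantity in place of $\Lambda_\ell$, the equation $\int_0^{\lambda}d\ell/\Lambda_\ell=1$ becomes
$$
\int_\R(\lambda-c(x))^+\,dx=\tfrac12\sigma^2(q_u+q_d).
$$
This is the optimality condition of \cite[Theorem 2.8]{Al} for constant volatility. The first assertion of Theorem \ref{unimodal} is its counterpart in higher dimensions, in the form of an inequality.

\section{Conclusions}

For Brownian motion with convex costs of the kind considered here, a nearly optimal stationary singular control can be found without locating the free boundary. When the data are polynomially bounded, a convex program of quasi-polynomial size takes the place of the two boundary equations of the one-dimensional theory. For driftless problems with homogeneous costs of asymmetry at most $d$, the loss at each degree is now known up to a logarithm, and degree of order $\log d$ is both necessary and sufficient for a bounded loss. Without drift, weakening convexity to unimodality costs at most the factor $e/(e-1)$.

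Several questions remain open. Theorem \ref{lower} limits polynomial policies, not arbitrary algorithms, so it does not exclude a scheme that is polynomial in $d$. The running time in Theorem \ref{algorithm} depends on the magnitude of the data, although the degree in Theorem \ref{upper} does not. Finally, the proofs use the linearity of the state equation, and they do not cover the state-dependent coefficients that \cite{Al} allows on the line.

\end{document}
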